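# Optimality of a Third-Order Chocolate Controller via the Logarithmic Derivative

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Belgian chocolate problem, consider controllers with a monic cubic denominator and a constant numerator. Burke, Henrion, Lewis, and Overton proved that, for complex values of the plant parameter $\delta$ near $\frac12\sqrt{2+\sqrt2}$, the controller producing a quintuple closed-loop pole near the origin is a strict local minimizer of the largest real part of the controller and closed-loop poles. We give a short, self-contained proof that replaces their nonsmooth analysis by one integration of a logarithmic derivative along a line segment. For these $\delta$, the proof shows that the controller is the unique global minimizer among complex controllers of the same form, and that the objective grows at least linearly near it. Unique global optimality in this class is also proved for all real $\delta$ with $1/2<\delta\le0.98$.**

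***Index Terms*—Abscissa, fixed-order controller design, logarithmic derivative, polynomials, stability.**

## I. INTRODUCTION

Pushing the poles of a feedback system to the left often drives them together. Optimality of the resulting controller then seems hard to verify, because a multiple root can split in many ways and is not a Lipschitz function of the coefficients. In this paper we treat a well-known example without following the splitting at all.

The *abscissa* $\alpha(p)$ of a nonconstant polynomial $p$ is the largest real part of its roots, and $p$ is *stable* if $\alpha(p)<0$. Put

$$a(s)=s^2-2\delta s+1,\qquad b(s)=s^2-1 .$$

Blondel's Belgian chocolate problem [1] asks for which real $\delta$, and in particular whether for $\delta=0.9$, the polynomial $ax+by$ can be made stable by stable $x$ and $y$ with $\deg y\le\deg x$. Burke, Henrion, Lewis, and Overton [3] found a third-order solution by studying the following problem.

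*Problem 1.1:* Given $\delta\in\mathbf C$, minimize

$$F(x,y)=\alpha\big(x(ax+by)\big)$$

over monic cubic polynomials $x$ and scalars $y$, allowing complex coefficients.

Their main result [3, Theorem 3.14] concerns complex $\delta$ near

$$\bar\delta=\tfrac12\sqrt{2+\sqrt2}=\cos(\pi/8).$$

It states that the unique pair for which $ax+by$ has a quintuple root near $0$ is a strict local minimizer of $F$. For this pair $x$ is stable and, when $\delta$ is real, $ax+by$ is stable exactly when $\delta<\bar\delta$. The proof relies on the Burke–Overton theorem on the regularity and subgradients of the abscissa [6], together with a nonsmooth chain rule and a criterion for sharp minimizers from [4]. Henrion and Overton [9] use the same scheme for another plant. A key step in the subgradient theory is simplified in [5] by means of the Gauss–Lucas theorem.

The closest later work is that of Blondel, Gürbüzbalaban, Megretski, and Overton [2]. Extending results of R. Chen for the real case, they minimize the abscissa over monic polynomials subject to one affine constraint. They show that in the complex case some global minimizer has just one distinct root. The polynomials $ax+by$ form such a family, so the optimal value can be found from their theorem, and we do not claim it as new. The coincidence theorem of Grace, Walsh, and Szegő [11] offers another route to that value. These are substantial general results, and the existence of a minimizer with one root does not by itself make that minimizer strict.

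Other work concerns the values of $\delta$ for which stabilization is possible. Charles and Boston [7] construct limiting controllers algebraically, including the one at $\bar\delta$. The threshold for unrestricted order is determined by Ji, Wang, and Yu [10], who also describe an earlier determination by Liu. The thresholds at each fixed order are determined by Wang and Dong [12]. These papers deal with real $\delta$ and real controllers, where the signs of the coefficients of a stable polynomial are available as a tool. That tool is absent in Problem 1.1.

We prove the whole of [3, Theorem 3.14] from one observation. After a change of variable, any competing controller gives a nonconstant polynomial $q$ that takes equal values at two fixed points of the right half-plane. If the competitor were as good as the candidate, $q'/q$ would have positive real part between those points, and equal values would be impossible. This yields strictness and global optimality together. Besides calculus, the proof uses only the continuity of roots and the Routh–Hurwitz test for a cubic.

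The ingredients of this observation are classical. The sign of $\operatorname{Re}(q'/q)$ is the basis of the Gauss–Lucas theorem [11]. Averaging a derivative with positive real part along a segment is the proof of the Noshiro–Warschawski univalence criterion [8]. Our contribution is the reduction of Problem 1.1 to this argument.

Section II contains the comparison argument. Section III-A completes the proof of the theorem. Sections III-B and III-C are supplements, on linear growth and on an explicit range of real $\delta$. Section IV has some concluding remarks.

## II. ROOT ANALYSIS

Given distinct points $t_+,t_-\in\mathbf C$, write

$$\langle g\rangle=\int_0^1 g\big(t_-+\tau(t_+-t_-)\big)\,d\tau$$

for the mean of a function $g$ on the segment joining them. If a polynomial $q$ has no root on this segment, integrating $q'/q$ gives

$$q(t_+)=q(t_-)\,e^{(t_+-t_-)M},\qquad M=\langle q'/q\rangle . \tag{2.1}$$

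*Lemma 2.2 (Distinct Values):* Let $N$ be a positive integer, and suppose that the distinct points $t_\pm$ satisfy

$$N|t_+-t_-|<2\pi m,\qquad m=\min(\operatorname{Re}t_+,\operatorname{Re}t_-). \tag{2.3}$$

If $q$ is a nonconstant polynomial of degree at most $N$ with $\alpha(q)\le0$, then $q(t_+)\ne q(t_-)$.

*Proof:* We have $q'(t)/q(t)=\sum_j 1/(t-r_j)$, where the $r_j$ are the roots of $q$. On the segment, $\operatorname{Re}(t-r_j)\ge m>0$, so each term has positive real part and modulus at most $1/m$. Hence $0<|M|\le N/m$. It follows that $0<|(t_+-t_-)M|<2\pi$, so the exponential in (2.1) differs from $1$. □

In the next lemma, $N\ge3$, and a *pair* consists of a monic complex polynomial of degree $N-2$ and a complex scalar.

*Lemma 2.4 (Comparison):* Suppose that $a$ has distinct roots $\lambda_\pm$ and that a pair $(x_0,y_0)$ satisfies $ax_0+by_0=(s-z)^N$, with $z\neq\lambda_\pm$. If the points $t_\pm=1/(\lambda_\pm-z)$ satisfy (2.3), then

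$$\alpha(ax+by)>\operatorname{Re}z$$

for every pair $(x,y)\ne(x_0,y_0)$.

*Proof:* Denote the roots of $p=ax+by$ by $z+u_1,\dots,z+u_N$, and set

$$q(t)=t^Np(z+1/t)=\prod_{j=1}^N(1-u_jt). \tag{2.5}$$

Since $a(\lambda_\pm)=0$,

$$q(t_\pm)=\frac{p(\lambda_\pm)}{(\lambda_\pm-z)^N}=\frac{b(\lambda_\pm)\,y}{b(\lambda_\pm)\,y_0}=\frac{y}{y_0}. \tag{2.6}$$

Suppose $\alpha(p)\le\operatorname{Re}z$, that is, $\operatorname{Re}u_j\le0$ for all $j$. The roots of $q$ are the reciprocals of the nonzero $u_j$, so they too lie in the closed left half-plane. By (2.6) and Lemma 2.2, $q$ is constant, and so $q\equiv q(0)=1$. Thus $p=(s-z)^N$ and $y=y_0$, whence $x=x_0$. □

## III. OPTIMALITY ANALYSIS

We now take $N=5$. We use the Routh–Hurwitz test in the following form: a cubic $s^3+w_2s^2+w_1s+w_0$ with positive coefficients is stable if $w_2w_1>w_0$.

### A. The Chocolate Problem

Let $\delta$ be a complex number near $\bar\delta$, or any real number in $(0,1)$. Put $\theta=\arccos\delta$, using the principal branch, so that the roots of $a$ are $\lambda_\pm=e^{\pm i\theta}$. Define

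$$\phi=\frac{\pi+2\theta}{10},\qquad \rho=\frac{\sin\theta}{\sin\phi},\qquad z_\delta=\frac{\sin(\phi-\theta)}{\sin\phi},\qquad y_\delta=\frac{\rho^5}{2\sin\theta}. \tag{3.1}$$

Neither $\sin\theta$ nor $\sin\phi$ vanishes, and all these quantities are continuous in $\delta$. Since $z_\delta=\cos\theta-\rho\cos\phi$, we have

$$\lambda_\pm-z_\delta=\rho e^{\pm i\phi}. \tag{3.2}$$

*Lemma 3.3 (Quintuple Root):* There is a monic cubic $x_\delta$, depending continuously on $\delta$ and real when $\delta$ is real, such that

$$ax_\delta+by_\delta=(s-z_\delta)^5. \tag{3.4}$$

*Proof:* We have $5\phi=\pi/2+\theta$ and $b(\lambda_\pm)=\pm2i\lambda_\pm\sin\theta$. By (3.2),

$$(\lambda_\pm-z_\delta)^5=\pm i\rho^5\lambda_\pm=b(\lambda_\pm)\,y_\delta .$$

Hence the monic polynomial $a$ divides $(s-z_\delta)^5-by_\delta$. Take $x_\delta$ to be the quotient. □

The following theorem is [3, Theorem 3.14], with local optimality strengthened to global optimality.

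*Theorem 3.5 (Optimality of the Quintuple Root):* There is a disk $D$ centered at $0$ such that the following hold for all complex $\delta$ sufficiently near $\bar\delta$.

1. The pair $(x_\delta,y_\delta)$ is the only one for which $ax+by$ has a quintuple root in $D$.
2. This pair is the unique global minimizer in Problem 1.1, and hence a strict local minimizer. The minimum is $\operatorname{Re}z_\delta$.
3. The polynomial $x_\delta$ is stable. For real $\delta$, the polynomial $ax_\delta+by_\delta$ is stable if and only if $\delta<\bar\delta$.

*Proof:* At $\delta=\bar\delta$ we have $\theta=\phi=\pi/8$ and $z_{\bar\delta}=0$. With $z=0$, the points $t_\pm=1/(\lambda_\pm-z)$ are $e^{\mp i\pi/8}$. Condition (2.3) then reads $5\tan(\pi/8)<\pi$, which is true because $\tan(\pi/8)=\sqrt2-1$. By continuity, there is a disk $D$ centered at $0$ such that (2.3) holds for all $z\in D$ and all $\delta$ near $\bar\delta$. Moreover, $z_\delta\in D$ for $\delta$ near $\bar\delta$.

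If two different pairs gave quintuple roots $z,z'\in D$, Lemma 2.4 would yield both $\operatorname{Re}z'>\operatorname{Re}z$ and $\operatorname{Re}z>\operatorname{Re}z'$. This proves the first statement.

Write $x_{\bar\delta}=s^3+w_2s^2+w_1s+w_0$. The coefficients of $s^4$, $s^3$, and $s$ in (3.4) give

$$w_2=2\bar\delta,\qquad w_1=4\bar\delta^2-1,\qquad w_0=w_1/(2\bar\delta).$$

As $2\bar\delta>1$, these numbers are positive and $w_2w_1>w_0$. So $\alpha(x_{\bar\delta})<0=z_{\bar\delta}$. By continuity of roots,

$$\alpha(x_\delta)<\min(0,\operatorname{Re}z_\delta)$$

for $\delta$ near $\bar\delta$. Thus $x_\delta$ is stable and $F(x_\delta,y_\delta)=\operatorname{Re}z_\delta$. For every other pair, Lemma 2.4 gives

$$F(x,y)\ge\alpha(ax+by)>\operatorname{Re}z_\delta ,$$

which proves the second statement.

Finally, for real $\delta$, the root $z_\delta$ has the sign of $\phi-\theta=(\pi-8\theta)/10$, which is the sign of $\delta-\bar\delta$. This completes the third statement. □

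### B. Linear Growth

The proof in [3] gives one more piece of information than its theorem states: the minimizer is *sharp*. This also follows from (2.1).

*Proposition 3.6 (Sharpness):* Fix a complex $\delta$ sufficiently near $\bar\delta$ and a norm on the coefficients. There is a $\kappa>0$ such that

$$F(x,y)\ge\operatorname{Re}z_\delta+\kappa\,\|(x-x_\delta,\,y-y_\delta)\|$$

for all $(x,y)$ near $(x_\delta,y_\delta)$.

*Proof:* Use the notation of Lemma 2.4 with $z=z_\delta$, and put

$$\epsilon=\alpha(p)-\operatorname{Re}z_\delta=\max_j\operatorname{Re}u_j\ge0,\qquad S=\sum_j|u_j|^2 .$$

As $(x,y)\to(x_\delta,y_\delta)$, all the $u_j$ tend to $0$. We may therefore assume that $\frac12\le|1-u_jt|^2\le2$ on the segment. The mean

$$M=-\sum_j\Big\langle\frac{u_j}{1-u_jt}\Big\rangle$$

also tends to $0$, while $e^{(t_+-t_-)M}=1$ by (2.1) and (2.6). Hence $M=0$ for $(x,y)$ close enough to the minimizer. Taking real parts gives

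$$\frac{mS}{2}\le\sum_j\Big\langle\frac{|u_j|^2\operatorname{Re}t}{|1-u_jt|^2}\Big\rangle=\sum_j\Big\langle\frac{\operatorname{Re}u_j}{|1-u_jt|^2}\Big\rangle\le10\,\epsilon .$$

Since $u_j/(1-u_jt)=u_j+O(|u_j|^2)$, the equation $M=0$ also gives $\sum_ju_j=O(S)$. The higher elementary symmetric functions of the $u_j$ are $O(S)$ as well. So all coefficients of

$$p-(s-z_\delta)^5=a(x-x_\delta)+b(y-y_\delta)$$

are $O(\epsilon)$. The right-hand side is an injective linear function of $(x-x_\delta,y-y_\delta)$, as evaluation at $\lambda_+$ shows. Hence $\|(x-x_\delta,y-y_\delta)\|=O(\epsilon)$. Since $F(x,y)\ge\operatorname{Re}z_\delta+\epsilon$, the result follows. □

### C. An Explicit Range

Theorem 3.5 does not specify how near $\delta$ must be to $\bar\delta$. On the real line, the two conditions obtained above by continuity can be checked directly.

*Proposition 3.7 (Real Parameters):* If $1/2<\delta\le0.98$, then $(x_\delta,y_\delta)$ is the unique global minimizer in Problem 1.1. The minimum is $z_\delta$, and it is negative if and only if $\delta<\bar\delta$.

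*Proof:* Here $0<\theta<\pi/3$, $0<\phi<\pi/6$, and $\sin\theta>1/6$. By (3.2), condition (2.3) at $z=z_\delta$ reads $5\tan\phi<\pi$, which holds because $5/\sqrt3<\pi$. The sign of $z_\delta$ is determined as in Theorem 3.5. By Lemma 2.4, it remains only to show that $\alpha(x_\delta)<z_\delta$.

Put $c=\cos\phi$ and $X(t)=\rho^{-3}x_\delta(z_\delta+\rho t)$. Substituting $s=z_\delta+\rho t$ in (3.4) gives

$$t^5=(t^2-2ct+1)X(t)+\frac{(z_\delta+\rho t)^2-1}{2\sin\theta}.$$

Comparing the coefficients of $t^4$, $t^3$, and $1$, we find

$$X(t)=t^3+2ct^2+(4c^2-1)t+\frac{1-z_\delta^2}{2\sin\theta}.$$

The inequality $\theta<\pi/3$ is equivalent to $\theta<2\phi$. Thus $|\phi-\theta|<\phi$, and so $|z_\delta|<1$. The constant term of $X$ therefore lies in $(0,3)$, whereas $c>\sqrt3/2$ gives $2c(4c^2-1)>2\sqrt3>3$. So $X$ is stable. Since $\rho>0$, this means $\alpha(x_\delta)<z_\delta$. □

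In particular, for Blondel's value $\delta=0.9$, the minimum in Problem 1.1 is $z_{0.9}\approx-0.1186$, and it is attained by a real controller.

## IV. CONCLUDING REMARKS

The proof of Theorem 3.5 also gives the first-order result [3, Theorem 3.10]. Take $N=3$, $\phi=(\pi+2\theta)/6$, and $y_\delta=\rho^3/(2\sin\theta)$. At the critical value $\delta=1/\sqrt2$ we have $\theta=\phi=\pi/4$, the denominator $s+1/\sqrt2$ is stable, and (2.3) becomes $3<\pi$.

The method depends on the numerator being constant, since this is what makes the two values in (2.6) equal. It makes no claim about numerators of higher degree, for which the stabilization thresholds are studied in [10] and [12].
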